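\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\renewcommand\vec[1]{\boldsymbol{#1}}
\newcommand\mat[1]{\mathbf{#1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pconverge}{\overset{\mathrm{p}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{externaltheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Stable Central Limit Theorem for Lag Martingale Difference Arrays: Reduction to Lag One}
\author{Claude}
\date{Autonomous unpublished manuscript}

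\begin{document}
\maketitle

\begin{abstract}
\normalsize
Dempsey and Huch recently proved a stable central limit theorem (CLT) for vector-valued arrays whose entries are centered only with respect to a lagged filtration.
Their theorem allows varying and diverging lags and a random limiting variance.
We give a short proof that relies only on the scalar martingale CLT.
Summing over blocks reduces the lag to one.
A single identity then shows that the error in the variance is itself a sum of lag-one martingale differences.
The proof also weakens the moment condition, lowering the power of the lag length from $3+3\delta/2$ to the optimal value $1+\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Recent work by \citet{dh} (hereafter, DH) develops limit theory for \emph{lag martingale difference arrays}, which arise in the design-based analysis of time series experiments \citep{bs}.
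Suppose, for instance, that a treatment is randomized in every period and that its effect $p$ periods later is estimated by inverse probability weighting.
The error contributed by the outcome at time $k$ has mean zero given the history at time $k-p-1$, but generally not given the history at time $k-1$.
Nearby errors are therefore correlated, and their covariances enter the limit distribution.

The main result of DH is their moment-growth CLT (Theorem 2), on which both of their applications rest.
Let $p_n$ be the largest lag in row $n$ of the array $(\vec X_{nk})$, and let $\mat\Psi_n$ be the sum of conditional variances and covariances in \eqref{eq:psi} below.
The theorem states that the row sums converge stably to a Gaussian mixture with covariance $\mat\Psi$ if $\mat\Psi_n$ converges in probability to a suitably measurable $\mat\Psi$ and, for some $\delta\in(0,2]$,
\begin{equation}\label{eq:dh}
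(p_n+1)^{3+3\delta/2}\sum_k \E\|\vec X_{nk}\|^{2+\delta}\to0.
\end{equation}
The difficulty is to show that $\mat\Psi_n$ is close to the \emph{bracket}, or sum of conditional variances, of an approximating martingale.
Theorems 1, 3, and 4 of DH take the convergence of that bracket as a hypothesis.
To establish it for Theorem 2, DH expand the bracket into products of martingale projections, iterate the law of total covariance, and regroup the terms into $O\{(p_n+1)^3\}$ matrix-valued martingales, each bounded by the von Bahr--Esseen inequality (their Lemmas 3--6, Proposition 2, and Appendix A).

The contributions of this paper are (i) a proof of the full theorem that needs none of these steps and (ii) the replacement of the exponent in \eqref{eq:dh} by $1+\delta$, which cannot be lowered.
Our method is to sum the array over blocks of length $p_n+1$ before constructing the martingale.
The block sums have lag one, so each martingale difference has just three terms.
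To compare the bracket with $\mat\Psi_n$, we write the summands of $\mat\Psi_n$ as conditional increments of the squared partial sum.
These increments telescope within a block, and the comparison reduces to expanding two squares.

Several ingredients come from earlier work.
The martingale--coboundary decomposition is due to \citet{gordin}, and we follow DH in combining it with a stable martingale CLT; our martingale is theirs, observed every $p_n+1$ steps.
Grouping $m$-dependent variables into $1$-dependent blocks is a classical device, and DH aggregate panel data in a similar way in their Appendix B.
A second martingale--coboundary decomposition is used to control a bracket by \citet{kkm}, in the setting of dynamical systems.

Apart from DH, the closest result is that of \citet{janson}, who applies the martingale CLT to the Doob martingale of an $m$-dependent sum with growing $m$.
His Theorem 4.1 has the exponent $1+\delta$, but his bracket estimate uses independence and his limiting variance is constant.
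Related CLTs cover mixingales \citep{mcleish} and more general nonstationary arrays \citep{mpu}, and \citet{zeng} treat a lag-one array from switchback experiments by Bernstein blocking.
We know of no earlier proof of the moment-growth CLT other than that of DH.

Section \ref{sec:arrays} gives the definitions and hypotheses.
Section \ref{sec:clt} contains the entire proof.
Section \ref{sec:fixed} deduces a Lindeberg version for a fixed lag length, and Section \ref{sec:conclusion} concludes.

\section{Lag Martingale Difference Arrays}\label{sec:arrays}

We adopt the setting and notation of DH.
Fix integers $1\le s_n\le k_n$ such that $k_n\ge n$ and $(k_n)$ is nondecreasing.
For each $n$, let $(\X_{nk})_{0\le k\le k_n}$ be a filtration on a common probability space $(\Omega,\X,P)$.
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r(P)$ norm.

\begin{definition}[Lag martingale difference array]\label{def:array}
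Let $p_{nk}\in\{0,\ldots,k-1\}$ be nonrandom.
Integrable random vectors $\vec X_{nk}\in\R^d$, $s_n\le k\le k_n$, form a \emph{lag martingale difference array} with lags $p_{nk}$ if each $\vec X_{nk}$ is $\X_{nk}$-measurable and $\E(\vec X_{nk}\mid\X_{n,k-p_{nk}-1})=\vec0$.
\end{definition}

Put $p_n\coloneqq\max_kp_{nk}$ and $\overline{\vec X}_n\coloneqq\sum_k\vec X_{nk}$.
With the conventions $q_{n,s_n-1}=0$ and $p_{nk}=0$ for $k>k_n$, define for $s_n\le k\le k_n$ the integers
\[
q_{nk}\coloneqq\min\{q\ge q_{n,k-1}: q\ge p_{n,k+q}\},
\qquad
i_{nk}\coloneqq\max\{0\le i\le k-s_n: i\le q_{n,k-i}\},
\]
and $b_{nk}\coloneqq k-i_{nk}-1$.
The variance target of DH is
\begin{equation}\label{eq:psi}
\mat\Psi_n\coloneqq\sum_{k=s_n}^{k_n}\Big[\Var(\vec X_{nk}\mid\X_{n,b_{nk}})
+2\sum_{b_{nk}<l<k}\Sym\big\{\Cov(\vec X_{nk},\vec X_{nl}\mid\X_{n,b_{nk}})\big\}\Big],
\end{equation}
where $\Sym(\mat A)=(\mat A+\mat A^\top)/2$.
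Let $\G\coloneqq\sigma\big(\bigcup_n\bigcap_{n'\ge n}\X_{n',k_n}\big)$.
Our two hypotheses are the following.
\begin{enumerate}
\item[(V)] $\mat\Psi_n\pconverge\mat\Psi$, where $\mat\Psi$ is $\G$-measurable, symmetric, and positive semidefinite.
\item[(M)] $\Lambda_n\coloneqq(p_n+1)^{1+\delta}\sum_{k=s_n}^{k_n}\E\|\vec X_{nk}\|^{2+\delta}\to0$ for some $\delta\in(0,2]$.
\end{enumerate}
Condition (V) is part (i) of condition (N$'$) in DH, and (M) is implied by \eqref{eq:dh}.

Throughout, $\vec Z_d$ is a standard Gaussian vector independent of $\G$.
The convergence $\overline{\vec X}_n\to\mat\Psi^{1/2}\vec Z_d$ is \emph{$\G$-stable} if it holds in distribution conditionally on each event in $\G$ of positive probability.
By L\'evy's continuity theorem, this is equivalent to
\begin{equation}\label{eq:stable}
\E\big\{1_G\exp(\mathrm i\,\vec t^\top\overline{\vec X}_n)\big\}\to\E\big\{1_G\exp(-\vec t^\top\mat\Psi\vec t/2)\big\}
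\qquad\text{for all }G\in\G,\ \vec t\in\R^d.
\end{equation}
In particular, terms that vanish in probability do not affect a stable limit.

\section{Moment-Growth CLT}\label{sec:clt}

This section proves that (V) and (M) imply \eqref{eq:stable} for square-integrable arrays.
The scalar array $(\vec t^\top\vec X_{nk})$ has the same lags as $(\vec X_{nk})$, has variance target $\vec t^\top\mat\Psi_n\vec t$, and inherits (V) and (M).
We may therefore take $d=1$.

\subsection{Setup}\label{sec:setup}

We drop the index $n$ where convenient and write $m\coloneqq p_n+1$ and $\E_k\coloneqq\E(\,\cdot\mid\X_{nk})$.
Set $\X_{nk}=\X_{n0}$ for $k<0$ and $\X_{nk}=\X_{nk_n}$ for $k>k_n$.
Define
\[
Y_k\coloneqq X_k-\E_{b_k}X_k,\qquad S_k\coloneqq\sum_{l\le k}Y_l,
\]
with $Y_k=0$ outside the range $s_n\le k\le k_n$.
The first lemma collects everything we need about the indices $b_k$.

\begin{lemma}[Recentering]\label{lem:center}
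We have $\max(0,k-m)\le b_k<k$, and $Y_k=X_k$ for all but at most $p_n$ indices in the row.
Moreover,
\begin{equation}\label{eq:increment}
\Psi_n=\sum_{k=s_n}^{k_n}\psi_k,
\qquad\text{where}\quad
\psi_k\coloneqq\E_{b_k}\Big(Y_k^2+2Y_k\sum_{b_k<l<k}Y_l\Big)=\E_{b_k}(S_k^2-S_{k-1}^2).
\end{equation}
\end{lemma}

\begin{proof}
The sequence $(q_k)$ is nondecreasing.
By induction, $q=p_n$ is always a candidate in the minimum defining it, so $0\le q_k\le p_n$.
Substituting $a=k-i$ in the definition of $i_{nk}$ shows that $b_k+1$ is the least $a\ge s_n$ with $a+q_a\ge k$.
Hence $(b_k)$ is nondecreasing and obeys the stated bounds.

If $s_n\le a\le k_n-p_n$, then $k=a+q_a$ lies in the row, and $b_k\le a-1=k-q_a-1\le k-p_{nk}-1$.
Thus $Y_k=X_k$.
Distinct values of $a$ give distinct values of $k$, so at most $p_n$ indices are missed.

For $b_k<l\le k$, the difference $X_l-Y_l$ is $\X_{n,b_k}$-measurable because $b_l\le b_k$.
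Therefore $\Cov(X_k,X_l\mid\X_{n,b_k})=\E_{b_k}(Y_kY_l)$, which gives $\Psi_n=\sum_k\psi_k$.
The two expressions for $\psi_k$ differ by $2S_{b_k}\E_{b_k}Y_k=0$.
\end{proof}

We now pass to blocks of length $m$.
For $j\in\Z$, let $I_j$ be the set of indices $k$ in the row with $(j-1)m<k\le jm$, and put
\[
\F_j\coloneqq\X_{n,jm},\qquad
B_j\coloneqq\sum_{k\in I_j}Y_k,\qquad
W_j\coloneqq\E(B_{j+1}\mid\F_j),\qquad
D_j\coloneqq B_j+W_j-W_{j-1}.
\]
All three variables are square-integrable and $\F_j$-measurable.
Since $b_k\ge k-m$,
\begin{equation}\label{eq:lagone}
\F_{j-2}\subseteq\X_{n,b_k}\quad\text{for all }k\in I_j,
\qquad\text{and hence}\qquad
\E(B_j\mid\F_{j-2})=0.
\end{equation}
It follows that $\E(B_j+W_j\mid\F_{j-1})=W_{j-1}$, so the $D_j$ are martingale differences.
We have $W_0=0$ because $b_k\ge0$, and $W_{k_n}=0$ because $I_j$ is empty for $j>k_n$.
Consequently,
\begin{equation}\label{eq:sum}
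\sum_{j}D_j=\sum_{j}B_j=S_{k_n}.
\end{equation}
Here and below, sums over $j$ run from $1$ to $k_n$.

\subsection{The Bracket Comparison}\label{sec:bracket}

Let $h_j\coloneqq\E(D_j^2\mid\F_{j-1})$ and $v_j\coloneqq\sum_{k\in I_j}\psi_k$.
The bracket is $H_n\coloneqq\sum_jh_j$, while $\Psi_n=\sum_jv_j$.
The next lemma is the key step: $h_j-v_j$ is a lag-one martingale difference plus a telescoping term.

\begin{lemma}[Bracket identity]\label{lem:identity}
Define $c_j\coloneqq W_j^2+2B_jW_j$ and $\zeta_j\coloneqq h_j-v_j-(c_j-c_{j-1})$.
Then $\zeta_j$ is $\F_j$-measurable,
\[
\E(\zeta_j\mid\F_{j-2})=0,\qquad\text{and}\qquad H_n-\Psi_n=\sum_j\zeta_j.
\]
\end{lemma}

\begin{proof}
Measurability is immediate, and the formula for $H_n-\Psi_n$ holds because $c_0=c_{k_n}=0$.
Given $\F_{j-1}$, the variable $B_j+W_j$ has mean $W_{j-1}$ and variance $h_j$.
Its square is $B_j^2+c_j$, so
\[
\E(h_j\mid\F_{j-2})=\E(B_j^2+c_j-W_{j-1}^2\mid\F_{j-2}).
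\]
By \eqref{eq:lagone} and the tower property, the increments in \eqref{eq:increment} telescope once we condition on $\F_{j-2}$:
\begin{align*}
\E(v_j\mid\F_{j-2})
&=\E(S_{jm}^2-S_{(j-1)m}^2\mid\F_{j-2})\\
&=\E(B_j^2+2B_{j-1}B_j+2S_{(j-2)m}B_j\mid\F_{j-2})\\
&=\E(B_j^2+2B_{j-1}W_{j-1}\mid\F_{j-2}).
\end{align*}
The last line uses $\E(B_j\mid\F_{j-1})=W_{j-1}$ and $\E(B_j\mid\F_{j-2})=0$.
Subtracting the two displays gives $\E(h_j-v_j\mid\F_{j-2})=\E(c_j-c_{j-1}\mid\F_{j-2})$.
\end{proof}

Each $D_j$ and $\zeta_j$ involves at most three adjacent blocks, so the triangle inequality is enough to bound them.

\begin{lemma}[Moment bounds]\label{lem:moments}
Assume \textup{(M)} and let $r=2+\delta$.
Then $\sum_j\E|D_j|^r\to0$ and $\E|H_n-\Psi_n|\to0$.
\end{lemma}

\begin{proof}
Take $n$ large enough that $\Lambda_n<\infty$, and let $u_j$ be the sum of $\|Y_k\|_r$ over $k\in I_{j-1}\cup I_j\cup I_{j+1}$.
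This sum has at most $3m$ terms, each $k$ occurs in at most three of the $u_j$, and $\|Y_k\|_r\le2\|X_k\|_r$.
By H\"older's inequality,
\[
\sum_ju_j^r\le3(3m)^{r-1}\sum_k\E|Y_k|^r\le6^r\Lambda_n\to0.
\]
Conditional expectations do not increase $L^r$ or $L^{r/2}$ norms.
Thus $\|W_j\|_r\le\|B_{j+1}\|_r$ and $\|D_j\|_r\le2u_j$, which proves the first claim and gives $\|h_j\|_{r/2}\le4u_j^2$.
Next, apply $\|UV\|_{r/2}\le\|U\|_r\|V\|_r$ to each product in $c_j$, $c_{j-1}$, and $v_j$, using the first expression for $\psi_k$ in \eqref{eq:increment}.
In each of the three cases, the resulting bound is at most $u_j^2$.
Hence $\|\zeta_j\|_{r/2}\le7u_j^2$, and
\[
\gamma_n\coloneqq\sum_j\E|\zeta_j|^{r/2}\to0.
\]
Write $\zeta_j=\zeta_j'+\zeta_j''$, where $\zeta_j'$ and $\zeta_j''$ are $\zeta_j1\{|\zeta_j|\le1\}$ and $\zeta_j1\{|\zeta_j|>1\}$, each centered given $\F_{j-2}$.
Since $1<r/2\le2$, we have $\E(\zeta_j')^2\le\E|\zeta_j|^{r/2}$ and $\E|\zeta_j''|\le2\E|\zeta_j|^{r/2}$.
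The $\zeta_j'$ with odd $j$ are orthogonal, as are those with even $j$.
Lemma \ref{lem:identity} now gives $\E|H_n-\Psi_n|\le2\gamma_n^{1/2}+2\gamma_n\to0$.
\end{proof}

\subsection{Application of the Martingale CLT}\label{sec:apply}

Our one external input is the standard stable martingale CLT.
It is the case $d=1$ of the result used by DH.

\begin{externaltheorem}[\citealp{hl}, Theorem 6.1]
Let $(k_n)$ be as above, and let $(D_{nj})_{1\le j\le k_n}$ be real square-integrable martingale differences for filtrations $(\F_{nj})_{0\le j\le k_n}$.
Put $\G'=\sigma\big(\bigcup_n\bigcap_{n'\ge n}\F_{n',k_n}\big)$.
Suppose that, for some $\G'$-measurable real random variable $\Psi\ge0$ and all $\epsilon>0$,
\[
\sum_j\E(D_{nj}^2\mid\F_{n,j-1})\pconverge\Psi,
\qquad
\sum_j\E(D_{nj}^21\{|D_{nj}|\ge\epsilon\}\mid\F_{n,j-1})\pconverge0.
\]
Then $\sum_jD_{nj}\to\Psi^{1/2}Z$ $\G'$-stably, with $Z$ standard Gaussian and independent of $\G'$.
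\end{externaltheorem}

\begin{theorem}[Moment-growth CLT]\label{thm:main}
If a square-integrable $\R^d$-valued lag martingale difference array satisfies \textup{(V)} and \textup{(M)}, then $\overline{\vec X}_n\to\mat\Psi^{1/2}\vec Z_d$ $\G$-stably.
\end{theorem}

\begin{proof}
Take $d=1$ and apply the martingale CLT to $(D_j,\F_j)$.
In every row $\F_j\supseteq\X_{nj}$ for $0\le j\le k_n$, so $\G'\supseteq\G$.
Lemma \ref{lem:moments} and (V) give $H_n\pconverge\Psi$, and the Lindeberg sum has expectation at most $\epsilon^{-\delta}\sum_j\E|D_j|^{2+\delta}\to0$.
By \eqref{eq:sum}, $S_{k_n}\to\Psi^{1/2}Z$ $\G$-stably.
Finally, $\overline X_n-S_{k_n}=\sum_k\E_{b_k}X_k$ has at most $p_n$ nonzero terms by Lemma \ref{lem:center}.
The inequalities of H\"older and Jensen give $\E|\overline X_n-S_{k_n}|^{2+\delta}\le\Lambda_n\to0$.
\end{proof}

Theorem \ref{thm:main} has the same variance target, $\sigma$-field, and conclusion as Theorem 2 of DH, and its moment condition is weaker.
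For example, if $k_n=n$ and $\max_k\E\|\vec X_{nk}\|^4=O(n^{-2})$, then (M) allows $p_n=o(n^{1/3})$, compared with $p_n=o(n^{1/6})$ under \eqref{eq:dh}.

\begin{remark}[Optimality of the exponent]\label{rem:sharp}
We repeat a single variable, as in \citet[Example 5.2]{janson}.
Let $\xi$ be uniform on $\{-1,1\}$, and take $s_n=n$, $k_n=2n-1$, $p_{nk}=n-1$, and $X_{nk}=\xi/n$.
Let $\X_{nk}$ be trivial for $k<n$ and equal to $\sigma(\xi)$ otherwise.
Then $b_{nk}=n-1$ throughout the row, so $\Psi_n=1$.
Also $\Lambda_n=1$, while $\overline X_n=\xi$ is not Gaussian.
Thus Theorem \ref{thm:main} fails if $\Lambda_n$ is merely bounded or if the exponent $1+\delta$ is reduced.
\end{remark}

\section{Fixed Lag Length}\label{sec:fixed}

For a fixed lag length, or more generally for bounded lags, the usual truncation argument turns Theorem \ref{thm:main} into a result that needs only second moments.

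\begin{corollary}[Lindeberg CLT]\label{cor:fixed}
Suppose that a lag martingale difference array satisfies \textup{(V)} and that $p_n\le p$ and $\sum_k\E\|\vec X_{nk}\|^2\le K$ for constants $p$ and $K$.
If $\sum_k\E(\|\vec X_{nk}\|^21\{\|\vec X_{nk}\|>\epsilon\})\to0$ for all $\epsilon>0$, then $\overline{\vec X}_n\to\mat\Psi^{1/2}\vec Z_d$ $\G$-stably.
\end{corollary}

\begin{proof}
As before, take $d=1$.
Choose $\epsilon_n\to0$ so slowly that $\lambda_n\coloneqq\sum_k\E(X_k^21\{|X_k|>\epsilon_n\})\to0$.
Write $X_k=X_k'+X_k''$, where the two parts are $X_k1\{|X_k|\le\epsilon_n\}$ and $X_k1\{|X_k|>\epsilon_n\}$, each centered given $\X_{n,k-p_{nk}-1}$.
Both are lag martingale difference arrays with the original lags, and
\[
\sum_k\E(X_k')^2\le K,\qquad\sum_k\E(X_k')^4\le4\epsilon_n^2K,\qquad\sum_k\E(X_k'')^2\le\lambda_n.
\]
Let $\Psi_n'$ be the target \eqref{eq:psi} for $(X_k')$.
Any conditional covariance of $U$ and $V$ has $L^1$ norm at most $\|U\|_2\|V\|_2$.
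Bilinearity and the Cauchy--Schwarz inequality therefore give $\E|\Psi_n-\Psi_n'|\le2(2p+1)(K\lambda_n)^{1/2}\to0$.
Hence Theorem \ref{thm:main} applies to $(X_k')$ with $\delta=2$ and limit $\Psi$.
Since $X_k''$ and $X_l''$ are orthogonal for $|k-l|>p$, we also have $\E(\sum_kX_k'')^2\le(2p+1)\lambda_n\to0$.
\end{proof}

The hypotheses of Theorem 4 of DH imply (V), uniform integrability of $\sum_k\|\vec X_{nk}\|^2$, and $\max_k\|\vec X_{nk}\|\pconverge0$.
These in turn imply the hypotheses of Corollary \ref{cor:fixed}.
That theorem therefore holds without its assumption on the bracket, which is part (ii) of their condition (N$'$).

\section{Conclusion}\label{sec:conclusion}

This paper proves the moment-growth CLT of DH by reducing general lags to lag one, where the bracket can be compared with $\mat\Psi_n$ through one explicit identity.
The lag length enters the estimates only through H\"older's inequality for sums of at most $3(p_n+1)$ terms, which explains the optimal exponent.
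The time series and panel results of DH can now be based on Theorem \ref{thm:main} without other changes.
Because the identity in Lemma \ref{lem:identity} holds block by block, it may also be useful for the functional CLT that DH propose as future work.

\end{document}
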